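# The Exact Gap between Batch Coflow Slowdown and Its Port-by-Port Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coflow schedulers are often designed on a relaxation in which every port of the switch works independently. In fair coflow scheduling, this relaxation gives a fast estimate $E^p$ of the minimum slowdown $E^*$. Experiments suggest that the two values almost coincide, whereas the standard analysis only guarantees a factor $2$.

This paper determines the worst case exactly, for coflows released together and served at divisible rates. Deadlines that are feasible on each port separately can always be met by the whole switch once they are multiplied by
$$\gamma^*=\frac{4-2\cos\tau}{5-4\cos\tau}=1.8084\ldots,$$
where $\tau\in(0,\pi/3)$ solves $(\pi-3\tau)(2-\cos\tau)=9\sin\tau$. No smaller factor works for all switch sizes. Hence $\sup E^*/E^p=\gamma^*$, already for the plain slowdown and unit capacities. It also follows that every concurrent open shop schedule can be turned into a coflow schedule in polynomial time, with each completion time multiplied by at most $\gamma^*$. The proof converts the offline scheduling question into an online sharing game between two ports and solves that game.

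## I. Introduction

A coflow is a set of flows whose data become useful only when all of them have been delivered [1]. In the Big Switch model of a datacenter, a flow needs its ingress port and its egress port at the same instant. Dropping this requirement turns the ports into independent machines and yields a concurrent open shop [3]. A whole family of coflow schedulers works by solving that relaxation and transferring the result to the switch [4], [5], [6]. The transfer loses a factor $2$, since a flow may be held up first by one of its ports and then by the other.

*Coflow slowdown.* De Pellegrini et al. [2] base fair coflow scheduling on the slowdown, which compares the completion time of a coflow with its completion time in isolation. The key quantity is the least value $E^*$ that can be guaranteed to every coflow of a batch. Their algorithm MPS replaces it with the value $E^p$ obtained by testing each port on its own. They prove $E^p\le E^*$, and they measure an average relative error well below $1\%$ on random batches.

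This raises a basic question about the model: how much time can the coupling of the ports cost when rates are allocated in the best possible way?

*Main contributions.* The question is answered for batches released at time zero and served at divisible rates.

1. Deadlines that are feasible port by port can all be met within the factor $\gamma^*=1.8084\ldots$, for arbitrary port capacities. This factor is optimal when the number of ports is unrestricted (Thm. 1).
2. The exact approximation ratio of MPS is $\gamma^*$. There are batches on which MPS reports no slowdown at all, although every schedule slows some coflow by a factor arbitrarily close to $\gamma^*$ or more (Thm. 2).
3. The factor $2$ in the transfer from concurrent open shop drops to $\gamma^*$ for every monotone, homogeneous objective (Cor. 1). The same constant is asymptotically optimal for unit packets sent in matchings (Cor. 2).

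To the author's knowledge, no upper bound below $2$ was known for this gap.

Sec. II reviews earlier work, and Sec. III gives the model and an example. Sec. IV states the main theorems and reduces them to a sharing problem. Sec. V proves the upper bound and Sec. VI the lower bound. Sec. VII derives the algorithmic consequences. The longer proofs are in the Appendix.

## II. Related works

The closest work is [2], which introduces primal feasibility and MPS and compares $E^p$ with $E^*$. The factor $2$ transfer underlies the $4$-approximations for weighted coflow completion time (CCT) of Ahmadi et al. [4], Shafiee and Ghaderi [5], and Sincronia [6]. The other factor $2$ in those results comes from approximating the open shop [3]. An example in [5] shows that open shop schedules cannot be transferred without loss.

A second line of work avoids the relaxation by using time-indexed linear programs. With divisible rates, it gives a $(2+\varepsilon)$-approximation of the weighted CCT [7], [8]. With unit packets, Rohwedder and Schnaars [9] obtain $3.415$ and Cherniavskii et al. [10] obtain $2.77$, both building on [11]. These two papers round deadlines that are already fractionally feasible *for the switch*. The present paper concerns the step from port-by-port feasibility to that condition. The rounding theorem of [10] is used in Cor. 2.

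Speedup $2$ also appears in the emulation of output-queued switches [12]. That is a different, online problem.

On the technical side, Wang and Wong [13] beat the factor $2$ for online fractional vertex cover. They solve a differential equation with a reflected argument and optimize over a one-parameter family of solutions. The constant $\gamma^*$ arises in a similar way, from a different game and a different equation. The proofs also use three standard tools: Farkas' lemma, decomposition into level sets, and the continuity method.

## III. Motivations

### A. System model

The switch has $M$ ingress ports and $M$ egress ports, and port $\ell$ has capacity $B_\ell>0$. A batch consists of $N$ coflows, all released at time $0$. Each flow $f$ belongs to one coflow, has volume $v_f>0$, and uses one ingress and one egress port. The notation $f\ni\ell$ means that $f$ uses $\ell$.

A schedule assigns a nonnegative rate to every flow at every real time, and the rates through port $\ell$ sum to at most $B_\ell$. At *speed* $\gamma$, all capacities are multiplied by $\gamma$. By rescaling time, meeting deadlines $D_j$ at speed $\gamma$ is equivalent to meeting deadlines $\gamma D_j$ at speed $1$.

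| Symbol | Meaning |
|---|---|
| $p_{\ell j}$ | volume of coflow $j$ on port $\ell$ |
| $V_j$ | total volume of coflow $j$ |
| $C_j$ | completion time of the last flow of coflow $j$ |
| $C_j^0=\max_\ell p_{\ell j}/B_\ell$ | completion time in isolation |
| $\phi_j>0$ | slowdown weight |
| $[k]$ | the set $\{1,\dots,k\}$ |

### B. Primal feasibility and slowdown

Deadlines $D_j>0$ are *primal-feasible* if
$$\sum_{j:\,D_j\le t}p_{\ell j}\le B_\ell\,t\qquad\text{for all ports }\ell\text{ and all }t\ge0.\tag{1}$$
Thus each port, taken alone, meets the deadlines by serving coflows in deadline order. Condition (1) is necessary for meeting them on the switch.

Following [2], the slowdown of coflow $j$ is $\phi_jC_j/C_j^0$. The *plain* slowdown has $\phi_j=1$, and the slowdown *with port occupation* has $\phi_j=V_j$. A slowdown bound $E$ corresponds to the deadlines $D_j=E\,C_j^0/\phi_j$.

Let $E^*$ be the least $E$ for which a schedule meets these deadlines. Let $E^p$ be the least $E$ for which they satisfy (1). This is the value that MPS computes, by one sort and prefix sums on each port.

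*Example.* Take $M=3$, unit capacities and four flows of volume $1$. Coflow 1 has the flows $1\to1$ and $2\to2$. Coflow 2 has the flows $3\to1$ and $3\to2$. Then $C_1^0=1$ and $C_2^0=2$, and these values satisfy (1). So the plain slowdown has $E^p=1$.

Now suppose a schedule has slowdown $E$. By time $E$, each of egress ports 1 and 2 has carried at most $E-1$ units of coflow 2. Between times $E$ and $2E$, ingress port 3 sends at most $E$ units. Hence $2(E-1)+E\ge2$, and $E^*\ge4/3$. Two coflows already produce a gap far larger than the average measured in [2].

## IV. Scheduling under primal-feasible deadlines

### A. Main theorems

Let $\tau=0.2713\ldots$ be the unique root in $(0,\pi/3)$ of $(\pi-3\tau)(2-\cos\tau)=9\sin\tau$, and set
$$\gamma^*=\frac{4-2\cos\tau}{5-4\cos\tau}=1.8084\ldots$$

**Theorem 1.** *Consider batches released at time $0$ and served at divisible rates.*

*i. For arbitrary port capacities, all primal-feasible deadlines can be met at speed $\gamma^*$.*

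*ii. For every $\gamma<\gamma^*$, there is a batch with primal-feasible deadlines that cannot be met at speed $\gamma$. It has unit capacities, rational volumes and integer deadlines.*

The proof occupies the rest of this section and Secs. V and VI. It has the following consequence for the slowdown.

**Theorem 2.** *In the same model, $E^p\le E^*\le\gamma^*E^p$ for every batch and all weights $\phi_j>0$. Over all batches on switches with unit capacities, $\sup E^*/E^p=\gamma^*$, both for $\phi_j=1$ and for $\phi_j=V_j$.*

*Proof.* The inequalities follow from the necessity of (1) and from Thm. 1.i.

Fix $\gamma<\gamma^*$ and take the batch of Thm. 1.ii. Add to each coflow $j$ a flow of volume $D_j$ between two new ports. Condition (1) still holds. It implies $p_{\ell j}\le D_j$, so now $C_j^0=D_j$. For $\phi_j=1$, this gives $E^p=1$ and $E^*\ge\gamma$.

For $\phi_j=V_j$, add further flows of volume at most $D_j$, each between two new ports, until all coflows have the same volume $V$. Then $E^p=V$ and $E^*\ge\gamma V$. ∎

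### B. Sharing rules

Fix a grid $0=t_0<t_1<\dots<t_n$. Cell $k$ is $(t_{k-1},t_k]$ and has length $\Delta_k$. For $S\subseteq[n]$, write $|S|=\sum_{k\in S}\Delta_k$.

**Definition 1.** A *$\gamma$-sharing rule* assigns to each $S\subseteq[n]$ a sequence $z_S(1)\ge\dots\ge z_S(n)\ge0$ such that
$$z_S(k)+z_{S'}(k)\ge1\qquad\text{whenever }S\cup S'\supseteq[k],\tag{2}$$
$$\sum_k\Delta_k\,z_S(k)\le\gamma|S|.\tag{3}$$

One can think of $S$ as the set of cells in which a port is congested. If the two ports of a flow have no common uncongested cell before its deadline, (2) makes them share a unit charge. Condition (3) bounds the total charge to a port by the length of its own congestion.

**Theorem 3.** *i. If the grid has a $\gamma$-sharing rule, then all primal-feasible deadlines lying on the grid can be met at speed $\gamma$.*

*ii. Suppose that $\gamma$ and the grid are rational and that no $\gamma$-sharing rule exists. Then some batch with unit capacities and rational volumes has primal-feasible deadlines on the grid that cannot be met at speed $\gamma$.*

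The proof is in the Appendix.

### C. Balanced profiles

For a function $\psi$ on $[0,1]$, called a *profile*, put
$$H_\psi(x)=x+\int_0^x\psi(q)\,dq.$$
Both bounds rest on one family of profiles, which is constructed explicitly in the Appendix.

**Lemma 1.** *For each $c\in(0,1)$ there are a number $\gamma_c>0$ and a smooth increasing profile $\psi_c$, with $\psi_c(0)=0$ and $\psi_c(1)=1-c^2$, such that the following hold.*

*i. The function $H=H_{\psi_c}$ satisfies $H(1)=(1-c^2)\gamma_c$ and*
$$H(x)=\psi_c(x)\,\bigl(\gamma_c-H(1-x)\bigr),\qquad 0\le x\le1.\tag{4}$$

*ii. $\min_c\gamma_c=\gamma^*$, and $\gamma_c\to2$ as $c\to0$.*

*iii. With $\psi_1:=0$, the map $c\mapsto\psi_c$ is continuous on $(0,1]$ in the supremum norm.*

## V. Feasibility at speed $\gamma^*$

**Theorem 4.** *Every grid has a $\gamma^*$-sharing rule.*

Together with Thm. 3.i, applied to the grid of deadlines, this proves Thm. 1.i.

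Throughout this section, fix $c$ with $\gamma_c=\gamma^*$. Write $\psi=\psi_c$, $H=H_\psi$ and $U(x)=\gamma^*-H(x)$. By Lemma 1, $U\ge c^2\gamma^*>0$.

### A. The pointer

For each $S\subseteq[n]$, a continuous function $x_S:(0,t_n]\to[0,1]$, called the *pointer*, is built cell by cell. It rises in the cells of $S$ and falls in the others. For a level $q\in(0,1)$, define
$$L_1(q,t)=\sup\{t'\le t: x_S(t')\ge q\},\qquad L_2(q,t)=\sup\{t'\le t: x_S(t')\le q\},$$
with $\sup\emptyset=0$.

In cell 1, the pointer equals $1$ if $1\in S$ and $0$ otherwise. For $k\ge2$, let $x_0=x_S(t_{k-1})$. The time $\theta(q)$ at which the pointer reaches level $q$ is defined by $\theta(x_0)=t_{k-1}$ and
$$U(q)\,\theta'(q)=\theta(q)-L_1(q,t_{k-1})\quad\text{on }[x_0,1],\qquad\text{if }k\in S,\tag{5}$$
$$-U(1-q)\,\theta'(q)=\theta(q)-L_2(q,t_{k-1})\quad\text{on }[0,x_0],\qquad\text{if }k\notin S.\tag{6}$$
The motion stops at time $t_k$. If the pointer reaches the end of its range earlier, it rests there until $t_k$. In words, the pointer crosses a level slowly when it has not crossed that level for a long time.

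Equations (5) and (6) are linear with bounded measurable data. Each therefore has a unique Lipschitz solution, which satisfies it almost everywhere. By continuity of the earlier motion, $L_1(q,t_{k-1})<t_{k-1}$ for $q>x_0$. Hence the solution of (5) is strictly increasing. Likewise, the solution of (6) is strictly decreasing. So the pointer is well defined and continuous.

The value $x_S(t_k)$ depends only on $S\cap[k]$. Since (5) and (6) are mirror images,
$$x_{[n]\setminus S}=1-x_S.\tag{7}$$

**Lemma 2.** *If $S\subseteq S'$, then $x_S\le x_{S'}$.*

*Proof.* The claim holds in cell 1. Assume it up to time $t_{k-1}$. If $k\in S'\setminus S$, then $x_S$ does not rise and $x_{S'}$ does not fall, so the claim persists.

Let $k\in S$. The induction hypothesis gives $L_1^S(q,t_{k-1})\le L_1^{S'}(q,t_{k-1})$. On $[x_{S'}(t_{k-1}),1]$, the difference $d=\theta_S-\theta_{S'}$ starts nonnegative and satisfies $Ud'\ge d$ by (5). Hence $d\ge0$, so $x_S$ reaches each of these levels no earlier than $x_{S'}$.

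The case $k\notin S'$ follows by taking complements and using (7). ∎

**Lemma 3.** $\int_0^1L_1(q,t_n)\,dq\le\gamma^*|S|$.

*Proof.* Consider the potential
$$W(t)=\int_0^1\Bigl[L_1+\psi(q)\,(L_1-L_2)_+\Bigr]dq.$$
Let $x=x_S(t)$. Below $x$ one has $L_1=t$, and above $x$ one has $L_2=t$. Therefore
$$W(t)=t\,H(x)-\int_0^x\psi L_2\,dq+\int_x^1L_1\,dq.$$

While the pointer rises, $t=\theta(x)$, and $L_2(q)$ becomes $\theta(q)$ on the levels crossed. Using $H'=1+\psi$ and (5),
$$\frac{dW}{dx}=H\theta'+(1+\psi)\theta-\psi\theta-L_1(x,t_{k-1})=(H+U)\,\theta'=\gamma^*\theta'.$$
So $W$ grows at rate $\gamma^*$ per unit of time.

While the pointer falls, $L_1(q)$ becomes $\theta(q)$ on the levels crossed. Using (6) and then (4),
$$\frac{dW}{dx}=H\theta'+(1+\psi)\theta-\psi L_2(x,t_{k-1})-\theta=\bigl(H(x)-\psi(x)U(1-x)\bigr)\theta'=0.$$

While the pointer rests at $1$, which happens only in cells of $S$, the potential grows at rate $H(1)\le\gamma^*$. While it rests at $0$, the potential is constant. Since $W(0^+)=0$, it follows that $\int_0^1 L_1\,dq\le W(t_n)\le\gamma^*|S|$. ∎

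### B. Proof of Thm. 4

Set $z_S(k)=\max_{h\ge k}x_S(t_h)$, which is nonincreasing in $k$.

If $S\cup S'\supseteq[k]$, then Lemma 2 and (7), applied to the first $k$ cells, give $x_{S'}(t_k)\ge1-x_S(t_k)$. This proves (2).

With $\max\emptyset=0$,
$$\sum_k\Delta_kz_S(k)=\int_0^1\max\{t_h:x_S(t_h)\ge q\}\,dq\le\int_0^1L_1(q,t_n)\,dq.$$
So Lemma 3 proves (3). ∎

## VI. Infeasibility below $\gamma^*$

**Theorem 5.** *If $1\le\gamma<\gamma^*$, then for some $n$ the grid $0,1,\dots,n$ has no $\gamma$-sharing rule.*

It suffices to prove Thm. 1.ii for rational $\gamma\ge1$, so Thms. 5 and 3.ii imply it.

For the rest of this section, fix $1\le\gamma<\gamma^*$ and assume, for a contradiction, that every such grid has a $\gamma$-sharing rule. The argument shows that the rule must keep ever larger parts of its budget in reserve, until the required reserve exceeds the budget.

### A. From sharing rules to a game

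Truncating a rule at $1$ preserves Definition 1. A diagonal subsequence then gives nonincreasing sequences $z_S(k)\in[0,1]$ satisfying (2) and (3), for all finite sets $S$ of positive integers and all $k\ge1$.

An adversary awards the unit slots $1,2,\dots$ one at a time to player 1 or player 2. Let $S_i^k$ be the set of slots among the first $k$ that go to player $i$. Define $X_0=1/2$ and
$$X_k=\inf\{z_S(k):S\cap[k]=S_1^k\}.$$
A pointer starts at $X_0$ and rests at $X_{k-1}$ during slot $k$. At time $k$, with the clock stopped, it sweeps continuously and monotonically to $X_k$.

A *state* is any instant of any such play at which the clock shows an integer. The intermediate instants of a sweep are included. A state has:

- a time $t$ and a pointer position $x$;
- the numbers $a_i=|S_i^t|$, with $a_1+a_2=t$;
- the last clock times $L_1(q)$ and $L_2(q)$ at which the pointer was $\ge q$ and $\le q$, respectively, taken to be $0$ if this never happened.

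Every state satisfies
$$\int_0^1L_i(q)\,dq\le\gamma a_i+1,\qquad i=1,2.\tag{8}$$
Indeed, $L_1(q)\le1+\max\{k\in[t]:X_k\ge q\}$. Also $X_h\le z_{S_1^t}(h)\le z_{S_1^t}(k)$ for $k\le h\le t$. Integrating over $q$ and using (3) gives (8) for $i=1$. For $i=2$, repeat the argument with $1-X_h\le z_{S_2^t}(h)$, which follows from (2).

The *age* of level $q$ is $u(q)=|L_1(q)-L_2(q)|$. Since $\max(L_1,L_2)=t$, (8) gives
$$0\le u\le t,\qquad\int_0^1u\,dq\ge(2-\gamma)t-2.\tag{9}$$

From now on, the only facts used about the sharing rule are (8) and the freedom to continue a play with any further awards. Both are invariant under exchanging the players and reflecting $[0,1]$.

### B. Reserves

For a profile $\psi$, the *reserves* of the players in a state are
$$P_1=\gamma a_1+1-\int_0^1L_1\,dq-\int_0^x\psi(q)u(q)\,dq,$$
$$P_2=\gamma a_2+1-\int_0^1L_2\,dq-\int_x^1\psi(1-q)u(q)\,dq.$$

**Definition 2.** A profile $\psi$ is *binding with constant $K\ge0$* if $H_\psi(1)\le\gamma$ and $\max(P_1,P_2)\ge-K$ in every state.

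By Lemma 1, $H_{\psi_c}(1)\to2>\gamma$ as $c\to0$. Fix $c_0\in(0,1)$ with
$$H_{\psi_{c_0}}(1)>\gamma.\tag{10}$$
The central step is that a binding profile always holds with a margin linear in time.

**Lemma 4.** *There is $\delta>0$, depending only on $\gamma$ and $c_0$, with the following property. If $c\in[c_0,1]$ and $\psi_c$ is binding with constant $K$, then $\max(P_1,P_2)\ge\delta t-K-1$ in every state.*

The proof is in the Appendix. It is the step that needs $\gamma<\gamma_c$ for every $c$.

### C. Proof of Thm. 5

By (8), the profile $\psi_1=0$ is binding. Suppose that $\psi=\psi_c$, with $c\in[c_0,1]$, is binding with constant $K$.

First consider the play in which every slot goes to player 2. There $\int L_1\le1$ and $P_1\le1$. For every $q\ne x$,
$$L_2(q)+\mathbf 1_{q>x}\,\psi(1-q)u(q)\ \ge\ \bigl(1+\psi(1-q)\bigr)\bigl(t-L_1(q)\bigr).$$
Integrating and using $\psi\le1$ gives $P_2\le(\gamma-H_\psi(1))t+3$. Letting $t\to\infty$ in Lemma 4 now yields
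$$H_\psi(1)\le\gamma-\delta.$$

Next take $c'\in[c_0,1]$ with $\|\psi_{c'}-\psi_c\|_\infty\le\delta$. Replacing $\psi_c$ by $\psi_{c'}$ changes $H(1)$ by at most $\delta$. It changes each reserve by at most $\delta t$. By Lemma 4, $\psi_{c'}$ is therefore binding with constant $K+1$.

The map $c\mapsto\psi_c$ is uniformly continuous on $[c_0,1]$. So finitely many such steps lead from $c=1$ to $c=c_0$, and $\psi_{c_0}$ is binding. This contradicts (10). ∎

## VII. Algorithmic solution

### A. Computing the schedule

The pointer is needed only in the analysis. Given deadlines, form their grid and let $t_{k_f}$ be the deadline of flow $f$. The least sufficient speed is the value of the usual block linear program (compare [9]):
$$\min\gamma\quad\text{subject to}\quad\sum_{k\le k_f}g_{fk}=v_f\ \ \forall f,\qquad\sum_{f\ni\ell,\ k_f\ge k}g_{fk}\le\gamma B_\ell\Delta_k\ \ \forall\ell,k,\qquad g\ge0.\tag{11}$$
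It has at most $N$ variables per flow. By Thm. 1.i, its value $\gamma$ is at most $\gamma^*$ for primal-feasible deadlines.

Serving $f$ at rate $g_{fk}/(\gamma\Delta_k)$ during $(\gamma t_{k-1},\gamma t_k]$ respects the original capacities. It completes every coflow $j$ by time $\gamma D_j$.

### B. Approximation factor

The concurrent open shop relaxation of a batch has one machine for each port, and job $j$ needs time $p_{\ell j}/B_\ell$ on machine $\ell$.

**Corollary 1.** *Let a batch be released at time $0$, and let $\widetilde C_j$ be the completion times of any schedule of its relaxation. A coflow schedule with divisible rates and $C_j\le\gamma^*\widetilde C_j$ for all $j$ can be computed in polynomial time.*

*Consequently, let $\Phi$ be a nondecreasing objective with $\Phi(\lambda C)=\lambda\Phi(C)$ for $\lambda>0$. Any $\alpha$-approximation for $\Phi$ in concurrent open shops gives a $\gamma^*\alpha$-approximation on the switch.*

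*Proof.* The values $\widetilde C_j$ satisfy (1), so (11) provides the schedule. Every coflow schedule induces an open shop schedule with the same completion times. Hence the optimum of the relaxation is a lower bound. ∎

By Thm. 2, the transfer factor cannot be lowered for this class of objectives.

For the weighted CCT, the primal-dual $2$-approximation of [3] followed by (11) has ratio $2\gamma^*<3.617$, compared with the guarantee of $4$ for greedy rates [6]. This improves the guarantee for that ordering. For this particular objective, the time-indexed methods of [7], [8] remain stronger.

### C. Unit packets

**Corollary 2.** *Suppose that all ports have unit capacity, all flows are unit packets released at time $0$, and each slot carries a matching. If the deadlines are primal-feasible, there is a schedule that sends every packet with deadline $D$ by time $\gamma^*D+4\sqrt D+2$. No bound of the form $\gamma D+o(D)$ with $\gamma<\gamma^*$ holds for all batches.*

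*Proof.* The following rounding result is used [10, Thm. 4]. Suppose the edges of a bipartite multigraph are fractionally assigned to their allowed blocks, subject to integer capacities on vertex–block pairs. Then there is an integral assignment to allowed blocks that exceeds each capacity by at most $1$.

Split time into blocks of lengths $1,2,3,\dots$, so that block $b$ ends at $T_b=b(b+1)/2$. For a packet with deadline $D$, allow the blocks up to the first $b$ with $T_b\ge\gamma^*D$. Thm. 1.i gives a fractional assignment with capacity $b$ in block $b$.

After rounding, Kőnig's edge-colouring theorem schedules block $b$ in $b+1$ slots. The packet is thus sent by time $T_b+b=T_{b-1}+2b$. Since $T_{b-1}<\gamma^*D<2D$, one has $b<2\sqrt D+1$, and the bound follows.

For the last claim, take $\gamma<\gamma'<\gamma^*$ and the batch of Thm. 1.ii for $\gamma'$. Multiply its volumes and deadlines by a large integer that clears all denominators, and split the flows into packets. A bound $\gamma D+o(D)$ would then meet the deadlines $\gamma'D$. This is impossible even with divisible rates. ∎

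## VIII. Conclusions and discussion

For a batch served at divisible rates, the worst-case cost of coupling ingress and egress ports is exactly $\gamma^*=1.8084\ldots$. This settles the accuracy of MPS and gives the optimal replacement for the factor $2$ in the transfer from concurrent open shop.

The hard batches are obtained by duality and compactness, and they may be very large. They are therefore compatible with the small errors observed on random batches in [2]. The upper bound uses rate control and is not claimed for strict priority schedulers. The exact gap for a fixed number of ports, and the exact gap for the weighted CCT alone, are not determined here.

## Appendix

### Proof of Thm. 3

*Part i.* By Farkas' lemma, the constraints of (11) are feasible at speed $\gamma$ if, for all prices $y_\ell(k)\ge0$,
$$\sum_fv_f\,\pi_f\le\gamma\sum_\ell B_\ell\sum_k\Delta_k\,y_\ell(k).\tag{12}$$
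Here $\pi_f=\min_{k\le k_f}\bigl(y_\ell(k)+y_{\ell'}(k)\bigr)$, where $\ell$ and $\ell'$ are the ports of $f$.

Define
$$S_\ell(\lambda)=\{k:y_\ell(k)\ge\lambda\},\qquad Z_\ell(k)=\int_0^\infty z_{S_\ell(\lambda)}(k)\,d\lambda.$$
The integral is finite because (3) forces $z_\emptyset=0$.

For $0<\lambda<\pi_f$, the sets $S_\ell(\lambda)$ and $S_{\ell'}(\pi_f-\lambda)$ cover $[k_f]$. Integrating (2) over $\lambda$ gives
$$Z_\ell(k_f)+Z_{\ell'}(k_f)\ge\pi_f.$$

Each $Z_\ell$ is nonnegative and nonincreasing. Summation by parts with (1), followed by (3), gives
$$\sum_{f\ni\ell}v_fZ_\ell(k_f)\le B_\ell\sum_k\Delta_kZ_\ell(k)\le\gamma B_\ell\int_0^\infty|S_\ell(\lambda)|\,d\lambda=\gamma B_\ell\sum_k\Delta_ky_\ell(k).$$
Summing over the ports proves (12).

*Part ii.* Consider two families $z$ and $z'$ of nonnegative, nonincreasing sequences. Require that both satisfy (3), and that $z_S(k)+z'_{S'}(k)\ge1$ whenever $S\cup S'\supseteq[k]$. This system is infeasible, since otherwise $(z+z')/2$ would be a $\gamma$-sharing rule.

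Write $z_S(k)=\sum_{h\ge k}\zeta_{S,h}$ with $\zeta\ge0$, and do the same for $z'$. The left side of (3) becomes $\sum_ht_h\zeta_{S,h}$. Farkas' lemma gives nonnegative rationals $m_S$, $m'_S$ and $\mu_{S,S',k}$, the last supported on triples with $S\cup S'\supseteq[k]$, such that for all $S$, $S'$ and $h$,
$$\sum_{R}\sum_{k\le h}\mu_{S,R,k}\le t_hm_S,\qquad\sum_{R}\sum_{k\le h}\mu_{R,S',k}\le t_hm'_{S'},\tag{13}$$
and
$$\sum_{S,S',k}\mu_{S,S',k}>\gamma\sum_S(m_S+m'_S)\,|S|.\tag{14}$$
Scale the multipliers so that all $m_S$ and $m'_S$ are integers.

Create $m_S$ ingress ports and $m'_S$ egress ports of *type* $S$, all of unit capacity. Add idle ports to balance the two sides. If $\mu_{S,S',k}>0$, then $m_Sm'_{S'}>0$ by (13). In that case, join every ingress port of type $S$ to every egress port of type $S'$ by a flow of volume $\mu_{S,S',k}/(m_Sm'_{S'})$ and deadline $t_k$. Flows with the same deadline form one coflow. By (13), the deadlines are primal-feasible.

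Mark the pair (port, cell) when the cell belongs to the type of the port. In a schedule meeting the deadlines, every unit of traffic passes through a marked pair, because $S\cup S'\supseteq[k]$. The total traffic is the left side of (14). The total capacity of the marked pairs at speed $\gamma$ is its right side. So no such schedule exists. ∎

### Proof of Lemma 1

Let $G(s)=s^2-cs+1>0$, and define
$$\frac1{\gamma_c}=\int_c^{1/c}\frac{s\,ds}{G(s)^2},\qquad x(s)=\gamma_c\int_s^{1/c}\frac{w\,dw}{G(w)^2}.$$
The map $x(s)$ is a smooth decreasing bijection from $[c,1/c]$ to $[0,1]$ with nonzero derivative. Let $s(x)$ be its inverse, and put
$$\psi_c(x)=1-c\,s(x).$$
This profile is smooth and increases from $0$ to $1-c^2$. It is jointly continuous in $(c,x)$, and $\|\psi_c\|_\infty\to0$ as $c\to1$. This proves iii.

*Part i.* Direct differentiation gives
$$\frac d{ds}\,\frac{1-cs}{G(s)}=-\frac{s\,(2-cs)}{G(s)^2}.$$
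As a function of $x$, the expression $\gamma_c(1-cs)/G(s)$ therefore has derivative $2-cs=1+\psi_c$. It vanishes at $x=0$, so
$$H(x)=\gamma_c\,\frac{1-cs}{G(s)}.$$
At $s=c$, this gives $H(1)=(1-c^2)\gamma_c$.

The substitution $w\mapsto1/w$ shows that $x(1/s)=1-x(s)$. Hence
$$H(1-x)=\gamma_c\,\frac{s^2-cs}{G(s)}=\gamma_c-\frac{\gamma_c}{G(s)},$$
and (4) follows.

*Part ii.* An antiderivative of $s/G(s)^2$ is
$$\frac{cs-2}{(4-c^2)G(s)}+\frac{2c}{(4-c^2)^{3/2}}\arctan\frac{2s-c}{\sqrt{4-c^2}}.$$
Put $c=2\sin\beta$ with $0<\beta<\pi/6$. The arctangent equals $\beta$ at $s=c$ and $\pi/2-2\beta$ at $s=1/c$. Therefore
$$\frac1{\gamma_c}=\frac{\cos3\beta+(\pi/2-3\beta)\sin\beta}{2\cos^3\beta},\tag{15}$$
which tends to $1/2$ as $c\to0$.

The derivative of (15) in $\beta$ is
$$\frac{(\pi-6\beta)(2-\cos2\beta)-9\sin2\beta}{4\cos^4\beta}.$$
It has the sign of $\pi-6\beta-9\sin2\beta/(2-\cos2\beta)$. On $(0,\pi/6)$, this function decreases strictly from $\pi$ to a negative value. So (15) has a unique maximum, at $2\beta=\tau$.

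At that point, $\pi/2-3\beta=9\sin\beta\cos\beta/(1+2\sin^2\beta)$. Substituting into (15) gives
$$\min_c\gamma_c=\frac{2(1+2\sin^2\beta)}{1+8\sin^2\beta}=\frac{4-2\cos\tau}{5-4\cos\tau}.\qquad∎$$

### Proof of Lemma 4

Set
$$\kappa=c_0^2,\qquad\eta=1-\gamma/\gamma^*,\qquad\varepsilon=\min(\kappa,\eta/2).$$
Let $\psi=\psi_c$ be binding with constant $K$. Write $H=H_\psi$ and $\widehat P_i=P_i+K$. Then $0\le\psi\le1-\kappa$, and $\max(\widehat P_1,\widehat P_2)\ge0$ in every state.

**Step 1: slack in the balance equation.** For $c<1$, (4) gives $\psi(x)\ge x/\gamma_c$. Using (4) again,
$$H(x)-\psi(x)\bigl(\gamma-H(1-x)\bigr)=\psi(x)(\gamma_c-\gamma)\ge\eta x.$$
For $c=1$, the left side equals $x$, so the same lower bound holds.

Let $\rho$ be either $\psi$ or the function $\psi(x)+\varepsilon x$. In both cases $\rho$ is smooth and nondecreasing. Since $\gamma<2$,
$$0\le\rho\le1,\qquad\rho(x)\bigl(\gamma-H(1-x)\bigr)\le H(x).\tag{16}$$

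**Step 2: descents.** Start from any state with position $x_0>0$ and ages $u_0$, and award all further slots to player 2. The number $A=\gamma a_1+1$ stays fixed. By (8), $xt\le\int L_1\le A$, so the pointer comes arbitrarily close to $0$.

For $\xi\in(0,x_0]$, let $\widehat P_i(\xi)$ be the value in the first state of this continuation that has position $\xi$. By (8) and $u\le t$,
$$\widehat P_1(\xi)\ge-\psi(\xi)\,\xi t\ge-\psi(\xi)A,\qquad\text{and }\psi(\xi)A\to0\text{ as }\xi\to0.\tag{17}$$

Only finitely many sweeps occur before a given positive level is reached. On each interval $[\xi_1,x_0]$ with $\xi_1>0$, the functions $\widehat P_i$ are therefore absolutely continuous apart from finitely many jumps. Below, derivatives (written with a dot) and jumps are taken in the direction of decreasing $\xi$.

When a downward sweep crosses level $\xi$, the value $L_2(\xi)$ increases by the current age $\bar u(\xi)$, and that age drops to $0$. The level has not been crossed since the start, so $\bar u(\xi)\ge u_0(\xi)$. Between jumps, almost everywhere,
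$$\dot{\widehat P}_1=\psi\,\bar u,\qquad\dot{\widehat P}_2=-\bar u.$$

A jump at $\xi$ occurs when the pointer, after reaching $\xi$, stays in $[\xi,1]$ for a time $h\ge0$ before it passes below $\xi$. Compare the first and last states of this stay, both of which have position $\xi$:

- $a_2$ increases by $h$;
- for $q<\xi$, both $L_1(q)$ and $u(q)$ increase by $h$, and $L_2(q)$ is unchanged;
- for $q>\xi$, $L_2(q)$ increases by $h$, $L_1(q)$ increases by some $e(q)\ge0$, and $u(q)$ changes by $h-e(q)$.

The jumps of $\widehat P_1$ and $\widehat P_2$ are thus, respectively,
$$-H(\xi)h-\int_\xi^1e(q)\,dq\qquad\text{and}\qquad\bigl(\gamma-H(1-\xi)\bigr)h+\int_\xi^1\psi(1-q)e(q)\,dq.$$
Since $H(1)\le\gamma$, the function $\widehat P_2$ never jumps down.

Define $Q=\widehat P_1+\rho(x)\widehat P_2$. By (16), $Q$ never jumps up along a descent. Between jumps,
$$\dot Q=-\rho'(\xi)\widehat P_2-\bigl(\rho(\xi)-\psi(\xi)\bigr)\bar u(\xi).\tag{18}$$

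**Step 3: two linear inequalities.** Every state satisfies
$$J_1:=\widehat P_1+\psi(x)\widehat P_2\ge0,\qquad J_2:=\widehat P_2+\psi(1-x)\widehat P_1\ge0.\tag{19}$$

Suppose that one of them fails. By symmetry, assume $\widehat P_2\ge0$ in that state. The identity
$$J_2=\psi(1-x)J_1+\bigl(1-\psi(x)\psi(1-x)\bigr)\widehat P_2$$
shows that $J_1<0$. The position is positive, because at $x=0$ one has $J_1=\widehat P_1\ge0$ by (8).

Run a descent from this state with $\rho=\psi$, and let $Q_0<0$ be the initial value of $Q$. By (18), $Q\le Q_0$ as long as $\widehat P_2$ has remained nonnegative.

In fact, $\widehat P_2$ remains nonnegative throughout. Otherwise, let $\xi_1$ be the supremum of the levels at which it is negative. Since $\widehat P_2$ has no downward jumps, it tends to $0$ as $\xi$ approaches $\xi_1$ from below. Then $\widehat P_1$ tends to a value at most $Q_0<0$. So both quantities are negative in some state just below $\xi_1$, which contradicts the assumption that $\psi$ is binding.

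Hence $\widehat P_1(\xi)\le Q(\xi)\le Q_0<0$ for all $\xi$. This contradicts (17) and proves (19).

**Step 4: the margin.** Now take $\rho(x)=\psi(x)+\varepsilon x$. In every state,
$$Q\ge0\qquad\text{and}\qquad-\widehat P_2\le Q/\kappa.\tag{20}$$
If $\widehat P_2\ge0$, this follows from $Q\ge J_1\ge0$. If $\widehat P_2<0$, then $J_2\ge0$ gives $\widehat P_1>0$ and $-\widehat P_2\le(1-\kappa)\widehat P_1$. In that case,
$$Q\ge\widehat P_1+\widehat P_2\ge\kappa\widehat P_1\ge-\kappa\widehat P_2>0.$$

Along a descent from any state with positive position, the function $F(\xi)=e^{\rho(\xi)/\kappa}Q(\xi)$ is nonnegative and never jumps up. By (18) and (20),
$$\dot F\le-\varepsilon\,\xi\,u_0(\xi).$$
Integrating over the descent, and using $\rho\le1$, shows that the initial state satisfies
$$\varepsilon\int_0^xq\,u(q)\,dq\le e^{1/\kappa}Q\le2e^{1/\kappa}\max(\widehat P_1,\widehat P_2).$$
For $x=0$, the same inequality is trivial. Adding its mirror image gives
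$$\max(\widehat P_1,\widehat P_2)\ge\frac\varepsilon4e^{-1/\kappa}\int_0^1\min(q,1-q)\,u(q)\,dq.$$

Finally, put $q_0=(2-\gamma)/4\in(0,1/4]$. Discard the levels within $q_0$ of an endpoint and use (9):
$$\int_0^1\min(q,1-q)\,u\,dq\ \ge\ q_0\Bigl(\int_0^1u\,dq-2q_0t\Bigr)\ \ge\ 2q_0^2t-2q_0.$$
The lemma follows with $\delta=\tfrac12\,\varepsilon\,e^{-1/\kappa}q_0^2$. ∎
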